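# EXACT LIMITS OF ROUTER SMOOTHING FOR LOG-LINEAR STUDENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a student model trains only on the queries a router leaves to it, a deferred skill can stay lost. In the scalar competence model of Anonymous (2027), a fixed amount of router smoothing excludes multiple equilibria, and a small exposure floor restores any skill that practice makes nearly perfect. We determine how much of this survives when competence comes from parameter updates.

Our student is a softmax model with logits affine in its parameters, trained by regularized cross-entropy gradient flow. The router is a monotone, locally Lipschitz function of each task's exact accuracy under sampling. Among states where every correct answer has probability above $\gamma$, we give a closed-form condition on the router that is necessary and sufficient for every instance to have at most one equilibrium. The condition does not involve the dimension, the features, the number of tasks, or the regularization strength. As $\gamma\to0$, a logistic router with a fixed bar needs temperature $T\sim1/(16\sqrt\gamma)$. For $\log(1/\gamma)\ll T\ll\gamma^{-1/2}$, the largest traffic-weighted accuracy gap between equilibria is asymptotic to $\log(1/(\gamma T^2))/(32T)$.

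We also compute the least worst-case serving regret compatible with uniqueness. As $\gamma\to0$, it tends to that of a router that ignores accuracy. Without the bound $\gamma$, a student with one parameter and two queries defeats any given floor below 100%.

## 1 INTRODUCTION

A learning-to-defer system sends each query to a small student or to a stronger fallback. If the student learns only from the queries it answers, deferring a task also removes its training data. Anonymous (2027) show experimentally that a fallback upgrade can erase a skill in this way. They analyze the effect through a scalar law for accuracy $a$ under exposure $v$:

$$\dot a=\kappa v(a_{\max}-a)-\mu(a-a_{\min}).\tag{1}$$

Under this law, their log-link router has a unique equilibrium at temperature one, whatever the learning and forgetting rates. A modest floor on exposure restores a learnable skill. They leave the analysis of parameter updates open.

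We carry out that analysis for convex students and find an obstruction that one accuracy variable cannot express. Consider a query answered correctly with probability $p$. It enters the cross-entropy gradient with weight $1-p$, but enters the change in accuracy with weight $p(1-p)$. A query that is almost always wrong can therefore drive the update while the router barely sees it:

$$\text{easy queries}\longrightarrow\text{task accuracy}\longrightarrow\text{exposure of hard queries}\longrightarrow\text{easy queries}.$$

**Contributions.** (i) **An exact uniqueness condition.** We characterize the monotone, locally Lipschitz routers that never admit two equilibria with all correct-answer probabilities above $\gamma$. Every other such router fails on a one-parameter student. Only constant routers work for all $\gamma$.

(ii) **The size of the failure.** For logistic routers and $\gamma\to0$, we find the largest accuracy gap between such equilibria, including the leading constant, outside two transition windows in the temperature.

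(iii) **The serving cost.** We find the router of least worst-case regret among those that guarantee uniqueness, for both task-level and query-level routing. When $\gamma$ is unrestricted, we prove a tight lower bound on per-time regret for arbitrary handled-only policies and any smooth, convex, strictly decreasing loss.

## 2 RELATED WORK

**Skill and delegation.** Anonymous (2027) derive a sufficient uniqueness condition, an exact temperature envelope, and a critical floor for Eq. (1). We adopt their routing model and their distinction between serving and training access. Huang & Vishnoi (2026) establish bistability for coupled skill and reliance, and Kiselev (2026) studies bifurcations of a softmax router with reinforced scores. These models evolve aggregate skills or scores. Here accuracy is computed from a predictor trained on queries of unequal difficulty.

**Performative prediction.** Our equilibria are performatively stable points of a regularized, exposure-weighted risk. Perdomo et al. (2020) prove uniqueness when the sensitivity of the data is small relative to strong convexity in the parameters. Mofakhami et al. (2023) use strong convexity in the predictions instead, and Khorsandi et al. (2025) sharpen their rate and show it is tight over general problems. Anagnostides et al. (2026) prove computational hardness just beyond the contraction threshold.

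Cross-entropy has curvature $p(1-p)$ in the margin. Criteria based on uniform curvature therefore allow sensitivity of order at most $\gamma$, or else depend on the regularizer. We show that the correct order for accuracy-based routing is $\sqrt\gamma$, and we give the exact condition for each router.

**Performance-dependent training weights.** Hashimoto et al. (2018) give a local instability criterion when a group's weight responds to its risk. They also observe that no retention function stabilizes median estimation. Our criterion is global, holds uniformly over instances, and concerns a router that measures something other than the training loss. Gu et al. (2025) explain abrupt responses to data-mixture weights through limited capacity, whereas our step response arises in a strongly convex problem.

**Per-example weights and proof tools.** Per-example weights can often be absorbed into an equivalent loss (Meng et al., 2017; Liu & Li, 2023). Our query-level condition is convexity of that loss, and we include it as a benchmark. The reduction does not apply to weights based on a task's mean accuracy. Our proofs use Buzano's (1974) inequality and a moment bound in the style of Kantorovich's inequality. Hazan et al. (2014) earlier used the weak curvature of the logistic loss in two-point constructions, to prove statistical lower bounds.

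## 3 ROUTING, EXPOSURE, AND PARAMETERS

### 3.1 THE STUDENT

An *instance* has finitely many tasks $j$ with traffic shares $q_j>0$ summing to one. Each task is a finitely supported distribution over queries, with expectation $\mathbb E_j$. With parameters $w\in\mathbb R^n$, the student samples a query's correct answer with probability

$$p(w)=\sigma(z(w)),\qquad \sigma(z)=1/(1+e^{-z}).$$

We assume that each *margin* $z$ is concave and $C^2$. This holds for softmax models with logits affine in $w$, including autoregressive models with one correct answer string. For such models $1/p-1$ is a sum of exponentials of affine functions, so $z=-\log(1/p-1)$ is concave.

Task accuracy is $a_j=\mathbb E_j\,p$. Given exposures $v_j\in[0,1]$, training on the loss $-\log p$ follows

$$\dot w=\sum_jq_jv_j\,\mathbb E_j[(1-p)\nabla z]-\nabla R(w).\tag{2}$$

The function $R$ is $C^2$ and $\mu$-strongly convex for some $\mu>0$. It represents weight decay and any convex background training that continues during deferral.

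All our counterexamples are *one-parameter instances*: $w\in\mathbb R$, every margin is affine, and $R'$ is affine and increasing. After translating $w$, these are logistic models with frozen offsets, one trained weight, and weight decay.

### 3.2 SAFE ROUTERS

A *router* is a nondecreasing, locally Lipschitz function $\rho:(0,1)\to[0,1]$. The student serves a fraction $u_j=\rho(a_j)$ of task $j$, and *handled-only* learning sets $v_j=u_j$. The *bar* $\theta$ is the fallback's accuracy minus its price.

For $\gamma\in(0,1)$, define the convex set

$$W_\gamma=\{w:\ p(w)>\gamma\text{ for every query}\}.$$

These are the states at which every query has loss below $\log(1/\gamma)$. A router is **$\gamma$-safe** if, under handled-only learning, every instance has at most one equilibrium in $W_\gamma$.

In one dimension, a *trapping interval* is a compact interval at whose endpoints the drift points strictly inward. It contains an equilibrium, and no trajectory leaves it.

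## 4 RESULT 1: ONE INEQUALITY CHARACTERIZES THE SAFE ROUTERS

Write $g=\sqrt\gamma$. For $\gamma\le a<1$, define

$$\Gamma(a)=\frac{(1+g)(1-\sqrt a)(\sqrt a+g)}{2g},\qquad h(a)=\Big[(1-\sqrt a)(\sqrt a+g)^{g}\Big]^{-4g/(1+g)^2}.$$

Differentiation gives $(\log h)'=1/\Gamma$.

**Theorem 1 (Exact uniqueness condition).** *A router is $\gamma$-safe if and only if*

$$\Gamma(a)\,\rho'(a)\le\rho(a)\quad\text{for almost every }a\in(\gamma,1),\tag{3}$$

*or equivalently, $\rho/h$ is nonincreasing on $(\gamma,1)$. Moreover:*

*(a) If (3) holds, any two trajectories of any instance satisfy*

$$\|w(t)-\tilde w(t)\|\le e^{-\mu t}\|w(0)-\tilde w(0)\|$$

*for as long as both remain in $W_\gamma$. Different tasks may use different routers satisfying (3).*

*(b) If (3) fails, then for every $\epsilon>0$ some one-parameter instance with two tasks has two disjoint trapping intervals in $W_\gamma$. The second task has accuracy below $\gamma+\epsilon$ on one and above $1-\epsilon$ on the other.*

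The extremal task has two queries, answered correctly with probabilities $\gamma$ and $\sqrt a$. Appendix A shows that no number of additional queries, tasks, or parameters produces stronger feedback.

The condition is restrictive. At $\gamma=10^{-4}$, a safe router keeps a task of accuracy 90% at most $1.11$ times as often as a task of accuracy 10%. Since $\Gamma(a)\to\infty$ as $\gamma\to0$, a router that is safe for every $\gamma$ is constant.

**Corollary 2 (Critical temperatures).**

*(a) The log-link router $\sigma((\log a-\log\theta)/T)$ is $\gamma$-safe for every $\theta>0$ if and only if $T\ge1/\gamma-1$.*

*(b) For $\gamma\le1/9$, the logistic router $\sigma((a-\theta)/T)$ is $\gamma$-safe for every $\theta\in\mathbb R$ if and only if*

$$T\ge\frac{(1+\sqrt\gamma)^3}{8\sqrt\gamma}.$$

*(c) Fix $\theta,\epsilon\in(0,1)$. For all small $\gamma$, the logistic router is $\gamma$-safe when $T\ge(1+\epsilon)/(16\sqrt\gamma)$ and is not when $T\le(1-\epsilon)/(16\sqrt\gamma)$.*

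Under Eq. (1), the envelope corresponding to part (a) is below one for all learning and forgetting rates (Anonymous, 2027, Appendix E.3). For a trained student, the required temperature grows exponentially with the largest loss on a single query.

## 5 RESULT 2: SMOOTHING SHRINKS THE GAP SLOWLY

The task that collapses in Theorem 1(b) has a small traffic share. We next ask how much of the total traffic can be affected. Fix $\theta\in(0,1)$ and use the logistic router. Let

$$D(T,\gamma)=\sup\sum_jq_j\,|a_j(w)-a_j(\tilde w)|,$$

where the supremum runs over all instances and all pairs of equilibria $w,\tilde w\in W_\gamma$.

**Theorem 3 (Largest gap between equilibria).** *Let $\gamma\to0$ with $T=T(\gamma)>0$.*

*(a) If $T/\log(1/\gamma)\to0$, then $D(T,\gamma)\to1$.*

*(b) If $T/\log(1/\gamma)\to\infty$ and $T\sqrt\gamma\to0$, then*

$$D(T,\gamma)=(1+o(1))\,\frac1{32\,T}\log\frac1{\gamma T^2}.$$

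*Both lower bounds hold for one-parameter instances with one task and two queries.*

Smoothing thus acts on two scales. Until the temperature reaches order $\log(1/\gamma)$, the student's history can decide almost all of its answers. Beyond that point the gap decays roughly as $1/T$, and it vanishes at order $\gamma^{-1/2}$. Appendix B gives the proof.

## 6 RESULT 3: SAFE TASK-LEVEL ROUTING IS NEARLY BLIND

Serving a fraction $u$ of a task at accuracy $a$ has *regret*

$$u(\theta-a)_++(1-u)(a-\theta)_+\tag{4}$$

relative to greedy serving. The best rule that ignores accuracy uses $u=1-\theta$, and its worst-case regret over $a\in(0,1)$ is $\theta(1-\theta)$. For $\gamma<\theta<1$, let $r_\gamma$ be the least value, over $\gamma$-safe routers, of the supremum of (4) on $\gamma<a<1$.

**Theorem 4 (Price of uniqueness).** *(a) The minimum is attained by a router equal to $\min\{1,ch\}$ on $(\gamma,1)$ for a constant $c$, and*

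$$\frac1{r_\gamma}=\inf_{\gamma<a<\theta<b<1}\left\{\frac1{b-\theta}+\frac{h(b)}{h(a)(\theta-a)}\right\}.\tag{5}$$

*For fixed $\theta$ and $\gamma\to0$, this gives $r_\gamma=\theta(1-\theta)-O(\sqrt\gamma\log(1/\gamma))$.*

*(b) Restrict to instances in which every task is a single query, so that the router sees exact per-query accuracy. Then safety is equivalent to $(1-a)\rho(a)$ being nonincreasing on $(\gamma,1)$. The least worst-case regret increases to $\theta(1-\theta)/(1+\sqrt\theta)^2$ as $\gamma\downarrow0$.*

At $\theta=1/2$ and $\gamma=10^{-4}$, ignoring accuracy costs at most $0.25$. The best safe task-level router costs more than $0.22$, while the best safe query-level router costs less than $0.086$.

An operator might instead use a floor, give the router memory, or change the loss. The next example covers all three. For a margin loss $\ell$, replace $1-p$ in Eq. (2) by $-\ell'(z)$. We now impose no lower bound on $p$.

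**Theorem 5 (A step response to exposure).** *Let $\ell:\mathbb R\to\mathbb R$ be convex and $C^2$ with $\ell'<0$. Let $0\le v_-<v_+\le1$ and $0<\epsilon<1/2$. There is a one-parameter instance with one task and two queries such that $a<\epsilon$ for $w\le0$ and $a>1-\epsilon$ for $w\ge1$. For every measurable schedule $v(t)\in[0,1]$:*

*(a) If $v\le v_-$ whenever $a<\epsilon$, the student never leaves $\{w\le0\}$. If $v\le v_-$ always, it reaches that set in finite time.*

*(b) If $v\ge v_+$ whenever $a>1-\epsilon$, the student never leaves $\{w\ge1\}$. If $v\ge v_+$ always, it reaches that set in finite time.*

*The same holds under greedy decoding, where $a$ is the mass of queries with positive margin.*

Both margins in the example increase with $w$, so the two queries never conflict.

**Corollary 6 (Floors and arbitrary policies).** *Fix $\theta\in(0,1)$ and a loss as in Theorem 5.*

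*(a) For every floor $\delta<1$ and all small $\epsilon$, some student eventually exceeds accuracy $1-\epsilon$ under full exposure, but stays below $\epsilon$ forever under greedy routing with floor $\delta$.*

*(b) For every $0\le r<\theta(1-\theta)$ and all small $\epsilon$, some instance has two initial states with the following property. Every handled-only policy whose regret is at most $r$ at all times keeps accuracy below $\epsilon$ from one state and above $1-\epsilon$ from the other. The policy may know the instance and the entire history.*

*(c) The constant in (b) is optimal. The policy $u=v=1-\theta$ has regret at most $\theta(1-\theta)$ and a globally attracting equilibrium in every instance.*

**Comparison with the scalar law.** Let $a_{\rm prac}$ be the full-exposure equilibrium of Eq. (1), and suppose $a_{\min}<\theta<a_{\rm prac}$. Substituting $\kappa/\mu=(a_{\rm prac}-a_{\min})/(a_{\max}-a_{\rm prac})$ into the critical floor of Anonymous (2027, Eq. 6) gives

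$$\delta_{\rm crit}=\frac{\theta-a_{\min}}{a_{\rm prac}-a_{\min}}\cdot\frac{a_{\max}-a_{\rm prac}}{a_{\max}-\theta}\le\frac{1-a_{\rm prac}}{1-\theta}.$$

At bar $1/2$, the scalar law therefore restores a skill of practiced accuracy 99% with any floor above 2%. For a logistic student with at least that practiced accuracy, a 99.9% floor can fail.

## 7 IMPLICATIONS AND SCOPE

**Separate training from serving.** In Corollary 6(b), full training access with greedy serving restores the skill at zero serving regret. Every handled-only policy that restores it must at some time incur regret above $r$. This gives a sharp worst-case form of the separation in Proposition 4 of Anonymous (2027).

**Monitor the hardest queries.** The safe amount of smoothing depends on the largest per-query loss, which mean accuracy does not reveal. Routing individual queries removes this dependence when their accuracies are known.

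**Scope.** The results are worst-case statements about a deterministic flow, and they do not contradict the scalar analysis. They have the following limits.

- Theorem 1 neither guarantees an equilibrium inside $W_\gamma$ nor excludes others outside it. Its positive part does not cover nonconvex adapters.
- Equilibria coincide with fixed points of full retraining on the same objective, so the uniqueness results apply there too. We do not prove that retraining converges.
- Theorem 3 does not determine the gap for $T\asymp\log(1/\gamma)$ or for unsafe $T\asymp\gamma^{-1/2}$.
- Corollary 6 bounds regret at each time. A finite burst of costly serving can restore the skill.
- Served queries are unweighted. Weighting them by $1/v_j$ would remove the feedback when $v_j>0$, at a cost in variance that the flow does not model.

## 8 CONCLUSION

For log-linear students, one explicit inequality decides whether an accuracy-based router excludes multiple equilibria of bounded per-query loss. As the loss bound grows, the inequality forces the router toward a constant. Uniform guarantees for smoothing and floors therefore cannot be carried over from the scalar law without further assumptions on the student or its data.

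## A PROOFS FOR SECTION 4

### A.1 A SHARP MOMENT INEQUALITY

**Lemma 7.** *Let $(p,x)$ be finitely supported real random variables with $\gamma\le p<1$ and $\mathbb Ep=a\in(\gamma,1)$. Then*

$$\mathbb E[p(1-p)x]\;\mathbb E[(1-p)x]\le\Gamma(a)\,\mathbb E[p(1-p)x^2].\tag{6}$$

*Equality holds when $p$ is supported on $\{\gamma,\sqrt a\}$ with mean $a$ and $x=1+\sqrt{\gamma a}/p$.*

*Proof.* Put $s=\sqrt a$ and use the inner product $\langle x,y\rangle=\mathbb E[p(1-p)xy]$. The left side of (6) is $\langle x,1\rangle\langle x,1/p\rangle$. We have $\langle1,1/p\rangle=1-a$. Write

$$A=\|1\|^2=a-\mathbb Ep^2,\qquad C=\|1/p\|^2=\mathbb E[1/p]-1.$$

For unit vectors $e_1,e_2$,

$$4\langle x,e_1\rangle\langle x,e_2\rangle\le\langle x,e_1+e_2\rangle^2\le2(1+\langle e_1,e_2\rangle)\|x\|^2,$$

with equality when $x$ is proportional to $e_1+e_2$. This is the real case of Buzano's inequality, and it gives

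$$\langle x,1\rangle\langle x,1/p\rangle\le\tfrac12\big(1-a+\sqrt{AC}\big)\|x\|^2.\tag{7}$$

To bound $AC$, expand

$$0\le\mathbb E\,\frac{(p-\gamma)(p-s)^2}{p}=2s(1-s)(s+\gamma)-(A+\gamma s^2C).\tag{8}$$

Since $A+\gamma s^2C\ge2gs\sqrt{AC}$, we obtain $\sqrt{AC}\le(1-s)(s+\gamma)/g$. Inequality (6) follows because

$$\frac12\left[1-s^2+\frac{(1-s)(s+g^2)}g\right]=\frac{(1-s)(1+g)(s+g)}{2g}=\Gamma(a).$$

The stated two-point law exists because $\gamma<a<s$. It makes (8) an equality. It also satisfies $\mathbb E[(p-\gamma)(p-s)]=0$, which gives $A=s(1-s)(s+\gamma)$. Hence $A=\gamma s^2C$, and the bound on $\sqrt{AC}$ is attained. Finally, $x=1+gs/p$ is proportional to $1/\sqrt A+1/(p\sqrt C)$, so (7) is an equality. ∎

### A.2 SUFFICIENCY

**Proof of Theorem 1(a).** Take $w,\tilde w\in W_\gamma$ and parameterize the segment between them by $w+t(\tilde w-w)$, $0\le t\le1$. The segment lies in $W_\gamma$. In this proof, dots denote derivatives along it. For one task, put

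$$V(t)=\rho(a(t)),\qquad f(t)=V(t)\,\mathbb E[(1-p)\dot z].$$

Both functions are Lipschitz. Integrating (3) shows that all limiting difference quotients of $\rho$ at any $a\in(\gamma,1)$ lie in $[0,\rho(a)/\Gamma(a)]$. Wherever $V$ is differentiable, we therefore have $\dot V=\beta\dot a$ for some $0\le\beta\le V/\Gamma(a)$.

Since $\dot a=\mathbb E[p(1-p)\dot z]$, almost everywhere

$$\dot f=\beta\,\mathbb E[p(1-p)\dot z]\,\mathbb E[(1-p)\dot z]-V\,\mathbb E[p(1-p)\dot z^2]+V\,\mathbb E[(1-p)\ddot z].$$

The first two terms have nonpositive sum by Lemma 7. The third is nonpositive by concavity. Thus $f(1)\le f(0)$.

Let $F$ be the right side of Eq. (2) under handled-only learning. Summing over tasks with weights $q_j$ and using strong convexity of $R$ gives

$$\langle F(\tilde w)-F(w),\tilde w-w\rangle\le-\mu\|\tilde w-w\|^2.$$

This excludes two distinct equilibria, and Grönwall's inequality gives the contraction. Each task was treated separately, so the routers may differ. ∎

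### A.3 NECESSITY

For one task with affine margins in $w\in\mathbb R$, write

$$P(w)=\mathbb E[(1-p)z'],\qquad f(w)=\rho(a(w))P(w),$$

so that $\dot w=f(w)-R'(w)$. We use the following observation repeatedly.

**Secant construction.** If $f(1)>f(0)$, let $R'$ be the affine function that agrees with $f$ at $0$ and $1$. Its slope is positive, so it defines a one-parameter instance with equilibria at $0$ and $1$.

**Proof of Theorem 1(b).** *Step 1: two equilibria.* Choose $a_0\in(\gamma,1)$ at which $\rho$ is differentiable and $\Gamma(a_0)\rho'(a_0)>\rho(a_0)$. Then $\rho(a_0)>0$, since a nonnegative function cannot vanish at an interior point where its derivative is positive.

Take the equality case $(p,x)$ of Lemma 7 at $a_0$, and give its two queries the margins $\sigma^{-1}(p)+xw$. Then

$$f'(0)=\big(\Gamma(a_0)\rho'(a_0)-\rho(a_0)\big)\,\mathbb E[p(1-p)x^2]>0.$$

By continuity there are $0<w_0<w_1$ with $f(w_1)>f(w_0)$. Because $x>0$, both probabilities exceed $\gamma$ and $\rho(a(w))>0$ on $[w_0,w_1]$. Reparameterize this interval affinely as $[0,1]$, which multiplies $f$ by a positive constant. The secant construction now shows that $\rho$ is not $\gamma$-safe.

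*Step 2: two trapping intervals.* Instead of the secant, choose an affine $R'$ with

$$f(0)<R'(0)<R'(1)<f(1),$$

and put $H=f-R'$. Choose a new query with affine margin whose probability lies in $(\gamma,\gamma+\epsilon)$ at $0$ and exceeds $\max\{\gamma,1-\epsilon\}$ at $1$. Fix $\zeta\in(0,1/2)$ so small that these bounds hold on $[0,\zeta]$ and $[1-\zeta,1]$ respectively, and that $H(\zeta)<0<H(1-\zeta)$.

Make this query a second task with traffic share $1/M$. Fix $z_0$ with $\sigma(z_0)>\gamma$, and add two queries to the first task with margins

$$z_0+Mw\qquad\text{and}\qquad z_0+M(1-w).$$

Give each mass $K/M$, and scale the original masses by $1-2K/M$. Then $[0,1]\subset W_\gamma$.

As $M\to\infty$ with $K$ fixed, the drift converges to $H(w)$ for $0<w<1$. At $0$ and $1$ it converges to

$$H(0)+K\sigma(-z_0)\rho(a(0))\qquad\text{and}\qquad H(1)-K\sigma(-z_0)\rho(a(1)).$$

Choose $K$ large and then $M$ large. The drift at $0,\zeta,1-\zeta,1$ has signs $+,-,+,-$. Hence $[0,\zeta]$ and $[1-\zeta,1]$ are the required trapping intervals. ∎

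The equivalent form of (3) follows because $\rho/h$ is locally Lipschitz with derivative $(\rho'-\rho/\Gamma)/h$.

**Proof of Corollary 2.** (a) Here $\rho'/\rho=(1-\rho)/(Ta)$, and the supremum of $1-\rho(a)$ over centers is one. Safety for all centers is therefore equivalent to $T\ge\sup_a\Gamma(a)/a$. With $s=\sqrt a$, this ratio is a positive multiple of $(1/s-1)(1+g/s)$, which decreases in $s$. Its supremum is $\Gamma(\gamma)/\gamma=1/\gamma-1$.

(b) Now $\rho'/\rho=(1-\rho)/T$, so the condition is $T\ge\sup\Gamma$. The quadratic $(1-s)(s+g)$ peaks at $s=(1-g)/2$, which is at least $g$ when $\gamma\le1/9$. This gives $\sup\Gamma=(1+g)^3/(8g)$.

(c) Safety is equivalent to $T\ge\sup_a\Gamma(a)(1-\rho(a))$. Taking $a=\theta$ shows that safe temperatures are at least $\Gamma(\theta)/2$, which tends to infinity. Whenever $T\to\infty$, we have $1-\rho\to1/2$ uniformly, so the supremum is $(1+o(1))/(16g)$. ∎

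## B PROOF OF THEOREM 3

### B.1 UPPER BOUND

Part (a) needs only $D\le1$. For part (b), put $\Lambda=\log(1/(\gamma T^2))$. The hypotheses give $T\to\infty$, $\Lambda\to\infty$, and $\Lambda/T\to0$. All estimates below are uniform over instances.

*Step 1: reduction to single tasks.* Let $w,\tilde w\in W_\gamma$ be equilibria, and mark quantities at $\tilde w$ with a tilde. For each query put $d=\tilde z-z$. Concavity gives

$$\langle\nabla z(\tilde w),\tilde w-w\rangle\le d\le\langle\nabla z(w),\tilde w-w\rangle.$$

Subtracting the two equilibrium equations and pairing with $\tilde w-w$ yields

$$0\le\sum_jq_jS_j,\qquad S_j=\mathbb E_j\big[(\tilde v_j(1-\tilde p)-v_j(1-p))\,d\big].\tag{9}$$

Each $S_j$ is unchanged when the two states are exchanged. Fix a task and label the states so that $\Delta=\tilde a-a\ge0$. Write $\tilde v=(1+\eta)v$. Since $\rho'\le1/(4T)$ and $\rho\ge\sigma(-1/T)$,

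$$0\le\eta\le k\Delta,\qquad k=\frac1{4T\sigma(-1/T)}\sim\frac1{2T}.$$

We may assume $k<1$.

*Step 2: two bounds for each query.* The identity $\tilde p-p=p(1-\tilde p)(e^d-1)$ gives $S=v\,\mathbb EI$, where

$$I=\big(\eta(1-\tilde p)-(\tilde p-p)\big)d=(1-\tilde p)\,d\,\big(\eta-p(e^d-1)\big).$$

The last expression can be positive only when $0<d<\log(1+\eta/\gamma)$, and it is then at most $\eta d$. Hence every query satisfies

$$I\le k\Delta\log(1+k\Delta/\gamma).\tag{10}$$

Let $Y=(\tilde p-p-k\Delta)_+$. If $Y>0$, then $d\ge4(\tilde p-p)\ge4Y$ because $\sigma'\le1/4$. The first expression for $I$ then gives $I\le-4Y^2$.

*Step 3: averaging within a task.* Suppose $\Delta>0$ and put $\pi=\Pr(Y>0)$. We have $\mathbb EY\ge(1-k)\Delta$, so $\pi>0$. Cauchy–Schwarz gives $\mathbb EY^2\ge(1-k)^2\Delta^2/\pi$. Therefore

$$\mathbb EI\le(1-\pi)\,k\Delta\log(1+k\Delta/\gamma)-\frac{4(1-k)^2\Delta^2}{\pi}.$$

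Set $\Delta_0=\Lambda/T$ and $L=\log(1+k\Delta_0/\gamma)$. Then $L=\log(1+kT\Lambda e^\Lambda)\sim\Lambda$. The inequality $1+k\Delta/\gamma\le(1+k\Delta_0/\gamma)(1+\Delta/\Delta_0)$ gives $\log(1+k\Delta/\gamma)\le L+\Delta/\Delta_0$. Using $1-\pi\le1/\pi$ on the resulting quadratic term, we obtain

$$\mathbb EI\le\alpha\Delta(1-\pi)-\frac{c\Delta^2}\pi,\qquad \alpha=kL,\qquad c=4(1-k)^2-\frac{k}{\Delta_0}.$$

Here $c\to4$, since $k/\Delta_0\sim1/(2\Lambda)$. The arithmetic–geometric mean inequality gives

$$\alpha\Delta\pi+\frac{c\Delta^2}\pi+\frac{\alpha^2}{8c}\ge\frac32\alpha\Delta.$$

Consequently

$$\mathbb EI\le\frac\alpha2\Big(\frac\alpha{4c}-\Delta\Big).\tag{11}$$

By (10), this also holds when $\Delta=0$.

*Step 4: summing over tasks.* Put $m_j=\min\{v_j,\tilde v_j\}$. Equations (9) and (11) give

$$\sum_jq_jm_j\Delta_j\le\frac\alpha{4c}\sum_jq_jm_j.$$

Every $m_j$ lies between $\sigma(-1/T)$ and $\sigma(1/T)$, and both bounds tend to $1/2$. Thus $D\le(1+o(1))\alpha/(4c)=(1+o(1))\Lambda/(32T)$. ∎

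### B.2 LOWER BOUNDS

By the secant construction, $D\ge a(1)-a(0)$ whenever a single task has $p>\gamma$ on $[0,1]$, has $P>0$, and satisfies

$$\log\frac{\rho(a(1))}{\rho(a(0))}>\log\frac{P(0)}{P(1)}.\tag{12}$$

Both constructions use a hard query whose margin increases from $\log(2\gamma)$. Its probability $p_{\rm h}$ exceeds $\gamma$ when $\gamma<1/2$. The other query has probability bounded away from zero.

**Part (a).** Fix $0<\epsilon<\min\{\theta,1-\theta\}/4$ and put $B=\log(1/\gamma)$. The hard query has mass $\epsilon$ and margin $\log(2\gamma)+Bw/2$. The other has mass $1-\epsilon$ and margin $\tau(2w-1)$, where $\sigma(-\tau)=\epsilon$. Then

$$a(0)\le2\epsilon<\theta/2,\qquad a(1)\ge1-2\epsilon>\theta.$$

On $[0,1]$ we have $p_{\rm h}\le2\sqrt\gamma$, so $P=\epsilon B/2+O(1)$. The right side of (12) is therefore $O(1/B)$. Since $(\log\rho)'\ge1/(2T)$ below $\theta$, the left side is at least $\theta/(4T)$. As $T=o(B)$, inequality (12) holds eventually, and $D\ge1-4\epsilon$. Let $\epsilon\downarrow0$.

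**Part (b).** Fix $\beta\in(0,1)$. Use two queries of mass $1/2$ with margins

$$\log(2\gamma)+\beta\Lambda w\qquad\text{and}\qquad\tau w,\qquad\text{where }\tau=\frac{\beta^2\Lambda}{4T}\to0.$$

The second query alone gives $a(1)-a(0)\ge(1+o(1))\tau/8$. Since $(\log\rho)'=(1+o(1))/(2T)$ uniformly, the left side of (12) is at least $(1+o(1))\tau/(16T)$.

For the right side, note that $p_{\rm h}(1)\le2e^{-(1-\beta)\Lambda}/T^2=o(\tau/T)$. Also

$$2(P(0)-P(1))\le\beta\Lambda\,p_{\rm h}(1)+\tau^2/4,\qquad 2P(1)\ge\beta\Lambda(1-p_{\rm h}(1)).$$

Hence

$$\log\frac{P(0)}{P(1)}\le(1+o(1))\Big(p_{\rm h}(1)+\frac{\tau^2}{4\beta\Lambda}\Big)=(\beta+o(1))\frac\tau{16T}.$$

Thus (12) holds eventually, and $D\ge(\beta^2+o(1))\Lambda/(32T)$. Let $\beta\uparrow1$. ∎

## C PROOFS FOR SECTION 6

**Proof of Theorem 4.** (a) Suppose a safe router has worst-case regret $r$. For $\gamma<a<\theta<b<1$, Eq. (4) and Theorem 1 give

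$$1-\frac r{b-\theta}\le\rho(b)\le\frac{h(b)}{h(a)}\rho(a)\le\frac{h(b)}{h(a)}\cdot\frac r{\theta-a}.$$

So $1/r$ is at most the infimum in (5).

Conversely, let $1/r$ equal that infimum and put

$$c=\inf_{\gamma<a<\theta}\frac{r}{(\theta-a)h(a)}.$$

Define $\rho=\min\{1,ch\}$ on $[\gamma,1)$ and extend it as a constant below $\gamma$. This is a router with $\rho/h$ nonincreasing, so it is safe. Its regret on $(\gamma,\theta)$ is at most $r$ by the choice of $c$. For $b>\theta$, the definition of $r$ gives $ch(b)\ge1-r/(b-\theta)$, so the regret there is also at most $r$. This proves (5).

The constant router $1-\theta$ shows that $r_\gamma\le\theta(1-\theta)$. For the other direction, let $a\downarrow\gamma$ and take $b=(1-g)^2$. For small $g$,

$$\frac{h(b)}{h(\gamma)}=\left[\frac{(1-g)(2g)^g}{g}\right]^{4g/(1+g)^2}\le g^{-4g}=1+O\big(g\log(1/g)\big).$$

Substitution in (5) gives the stated limit. At $g=0.01$ and $\theta=1/2$, it gives $1/r_\gamma<4.49$.

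(b) For a single query, (6) is an identity with $1-a$ in place of $\Gamma(a)$. The proof of Theorem 1(a) then shows that $(1-a)\rho'\le\rho$ is sufficient. This condition says that $(1-a)\rho(a)$ is nonincreasing.

Conversely, suppose $(1-a)\rho(a)<(1-b)\rho(b)$ for some $\gamma<a<b<1$. Take one query with affine margin and probabilities $a$ and $b$ at $w=0$ and $w=1$. Then $f(1)>f(0)$, and the secant construction gives two equilibria.

The proof of (5) now applies with $h(a)=1/(1-a)$. The ratio $(1-a)/(\theta-a)$ has infimum $Q=(1-\gamma)/(\theta-\gamma)$, and

$$\inf_{\theta<b<1}\Big\{\frac1{b-\theta}+\frac Q{1-b}\Big\}=\frac{(1+\sqrt Q)^2}{1-\theta}.$$

As $\gamma\downarrow0$, $Q$ decreases to $1/\theta$, which gives the claim. ∎

**Proof of Theorem 5.** Put $\psi=-\ell'$, which is positive, continuous, and nonincreasing. We first show that for all $K,\xi>0$ there are $b\in\mathbb R$ and $x>0$ with

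$$x\,\psi(b+x)=K,\qquad\psi(b)\le(1+\xi)\,\psi(b+x).\tag{13}$$

Define $y_0=0$ and $y_{i+1}=y_i-K/\psi(y_i)$. If $\psi(y_{i+1})>(1+\xi)\psi(y_i)$ held for every $i$, the steps would be summable. Then $y_i$ would converge while $\psi(y_i)\to\infty$, contradicting continuity. At an index where this inequality fails, take $b=y_{i+1}$ and $x=y_i-y_{i+1}$.

Let $m=\epsilon/3$ and choose $\tau>0$ with $\sigma(-\tau)=m$. One query has mass $m$ and margin $b+xw$. The other has mass $1-m$ and margin $\tau(2w-1)$. Then $a\le2m<\epsilon$ for $w\le0$, and $a\ge(1-m)^2>1-\epsilon$ for $w\ge1$. Under greedy decoding, $a\le m$ for $w<1/2$ and $a\ge1-m$ for $w>1/2$. In both cases, $a<\epsilon$ on a neighborhood of $0$ and $a>1-\epsilon$ on a neighborhood of $1$.

The dynamics are $\dot w=v(t)P(w)-R'(w)$, where $P=\mathbb E[\psi(z)z']$ is positive and nonincreasing. By (13),

$$P(1)\ge mK,\qquad P(0)\le(1+\xi)mK+2\tau\psi(-\tau).$$

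For small $\xi$ and large $K$, this gives $v_-P(0)<v_+P(1)$. Choose an affine $R'$ with

$$v_-P(0)<R'(0)<R'(1)<v_+P(1).$$

Whenever $w\ge0$ and $v\le v_-$, the drift is at most the negative constant $v_-P(0)-R'(0)$. This proves finite-time entry in (a). To leave $\{w\le0\}$, a trajectory would have to increase within a right neighborhood of $0$ on which $a<\epsilon$. Its drift there is negative, so it cannot.

Whenever $w\le1$ and $v\ge v_+$, the drift is at least $v_+P(1)-R'(1)>0$. The same argument proves (b). ∎

**Proof of Corollary 6.** Take $\epsilon<\min\{\theta,1-\theta\}$.

(a) Apply Theorem 5 with $v_-=\delta$ and $v_+=1$, starting from $w=0$.

(b) Set

$$v_-=\frac r{\theta-\epsilon},\qquad v_+=1-\frac r{1-\theta-\epsilon}.$$

Since $r/\theta+r/(1-\theta)<1$, we have $v_-<v_+$ for small $\epsilon$. Regret at most $r$ forces $v\le v_-$ when $a<\epsilon$ and $v\ge v_+$ when $a>1-\epsilon$. Apply Theorem 5 from $w=0$ and from $w=1$.

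(c) The regret bound follows from (4). With constant exposure, the dynamics are the gradient flow of a strongly convex function, so every trajectory converges to its unique minimizer. ∎
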